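# A Gauge-Laplacian Riemannian Metric for Low-Multilinear-Rank Tensor Completion on General Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of Riemannian gradient descent (RGD) for tensor completion depends on the metric. We determine how much a metric can gain, for observation patterns that need not be random or expanding. We assume that no single slice has high leverage in the pattern and that the slices of an incoherent tensor are labeled independently of the pattern. Every slice-wise metric, including those of standard RGD, scaled gradient descent and preconditioned RGD, then has condition number $\Omega(1/\lambda)$. Here $\lambda$ is a spectral gap of the pattern, and $1/\lambda$ can be nearly $n^2$. We construct an explicit metric with condition number $1+O(\varepsilon)$, whatever the gap and the singular values of the tensor, where $\varepsilon$ tends to zero with the leverage. It can be applied in almost-linear time on all patterns connected through fibers. The analysis also reduces local identifiability to the rank-one case and gives an effective-resistance formula for entrywise variances in rank-$r$ matrix completion. The convergence guarantee is local.

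## 1. Introduction

Tensor completion is used to fill in video, recommendation and panel data. The task is to recover $\mathcal X_*\in\mathbb R^{n_1\times\dots\times n_k}$, of order $k\ge2$ and multilinear rank $\boldsymbol r=(r_1,\dots,r_k)$, from its entries on a set $\Omega$. The usual formulation is

$$\min_{\mathcal X}\ f(\mathcal X):=\tfrac12\|\mathscr P_\Omega(\mathcal X-\mathcal X_*)\|_F^2\quad\text{s.t.}\quad\operatorname{rank}(\mathcal X)=\boldsymbol r.\tag{1}$$

The feasible set is a manifold $\mathbb M_{\boldsymbol r}$, so (1) can be solved by RGD (Kressner et al., 2014). Most theory takes $\Omega$ uniformly random. In applications, observations often come in blocks, bands and weakly linked clusters, which can make (1) badly conditioned.

### 1.1. Related Works

Existing metrics for (1) are of two kinds. Those of the first kind are cheap and treat each factor or slice separately (Kasai & Mishra, 2016; Tong et al., 2022). Our starting point is the preconditioned RGD (PRGD) of Zhang et al. (2025), which rescales each slice according to the norm of the gradient on it. They ask whether a better metric can make RGD faster, and they report large gains in experiments. Their proof treats the metric as a perturbation of the canonical one and gives a contraction factor $0.351$, so it does not establish a gain. Optimal diagonal and block-diagonal preconditioners for general matrices are studied by van der Sluis (1969), Jambulapati et al. (2023) and Doğan et al. (2025).

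The second kind is the Gauss–Newton metric (Luo & Zhang, 2023). It has condition number one, but each step requires solving a large sparse linear system. Fast Laplacian solvers (Spielman & Teng, 2014) do not apply to it directly. Even slight generalizations of Laplacians can be as hard as arbitrary linear systems (Kyng & Zhang, 2017).

Quantitative guarantees on deterministic patterns typically need a large spectral gap (Bhojanapalli & Jain, 2014; Harris & Zhu, 2021) or overlapping fully observed blocks (Bishop & Yu, 2014). Rigidity methods address identifiability but not conditioning (Singer & Cucuringu, 2010; Király et al., 2015; Hamaguchi & Tanigawa, 2024). For rank-one and additive matrices, arbitrary patterns are understood through electrical networks (Király & Theran, 2013; Chen et al., 2024). This leaves the following question.

*Is there a metric as good as the Gauss–Newton metric, at nearly the cost of one gradient, on patterns with no useful spectral gap?*

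Zhang et al. (2025) fix the redundancy of the Tucker factors by a gauge condition, and show that their metric amounts to a diagonal rescaling of the tensor. We let the change of basis in each factor vary from slice to slice. Slowly varying changes, which include diagonal rescalings, turn out to be the directions in which RGD stalls.

Treating slowly varying null vectors in a separate space is an idea from smoothed aggregation and auxiliary space methods (Vaněk et al., 1996; Xu, 1996). Our solver borrows recursive preconditioning and tree scaling from Spielman & Teng (2014) and Koutis et al. (2010). It borrows sampling along a chain of regularized systems from Spielman & Srivastava (2011) and Kapralov et al. (2014).

### 1.2. Our Contributions

- *An asymptotically exact metric.* We give a formula that matches the inverse Riemannian Hessian within a factor $1\pm\varepsilon$ (Theorem 4.1). It needs no lower bound on the positive spectral gap and no condition on the core. To our knowledge, no such result was known beyond rank one. RGD with unit step then contracts locally by $2\varepsilon$ per iteration (Theorem 4.2).

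- *The limit of slice-wise metrics.* The best condition number of a slice-wise metric is $\Theta(1/\lambda)$. Changing the metric at every iteration does not remove this barrier under the usual step size restriction (Theorem 4.3).

- *Almost-linear cost.* For fixed rank, an iteration costs $|\Omega|^{1+o(1)}$ operations on every fiber-connected pattern (Theorem 4.4). The proof gives a solver for a path Laplacian plus an arbitrary sum of sparse squares.

- *Identifiability and variance.* Under our assumptions, the Hessian is nonsingular exactly when it is for the all-ones rank-one tensor. For matrices, we obtain the Cramér–Rao bound of every entry within a factor $1\pm\varepsilon$ (Corollary 4.5).

**Notations.** We put $n=\max_m n_m$ and $r=\max_m r_m$, and assume all $n_m\ge2$. The constants $c,C>0$ depend only on $k$ and may change between lines. We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of linear maps. For $L\succeq0$, $L^+$ is the pseudoinverse and $L^{-1/2}:=(L^+)^{1/2}$. Running times count exact arithmetic operations.

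## 2. Preliminaries

### 2.1. Tucker Format and Incoherence

Write $\mathcal X=\mathcal D\times_{m=1}^k\boldsymbol U_m$, with $\mathcal D\in\mathbb K:=\mathbb R^{r_1\times\dots\times r_k}$ and the normalization $\boldsymbol U_m^\top\boldsymbol U_m=n_m\boldsymbol I$. A *slice* is a pair $s=(m,i)$, and $u_s$ is the $i$-th row of $\boldsymbol U_m$. For an index $e=(e_1,\dots,e_k)$,

$$\mathcal X_e=\langle\mathcal D,\phi_e\rangle,\qquad\phi_e:=u_{(1,e_1)}\otimes\dots\otimes u_{(k,e_k)}.$$

The tensor is *$\mu$-incoherent* if $\|u_{(m,i)}\|^2\le\mu^2r_m$ for all slices. We put $\beta=\mu^2r\ge1$. The smallest nonzero singular value among the unfoldings $\mathscr M_m(\mathcal X)$ is $\sigma_{\min}(\mathcal X)$.

We call $\mathcal X_*$ *randomly labeled* if it comes from an arbitrary fixed tensor by independent uniform permutations of the indices in each mode. Equivalently, the tensor is fixed and the pattern is permuted. This covers every sampling law that is invariant under relabeling, including the Bernoulli model.

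### 2.2. Observation Patterns

Let $\Omega_s$ be the set of observed entries in slice $s$. We assume $d_s:=|\Omega_s|\ge1$. A vector $x\in\mathbb R^\Omega$ is *additive* if $x_e=\sum_m\alpha_m(e_m)$ for some functions $\alpha_m$. It *omits mode $m$* if one can take $\alpha_m=0$. Additive vectors are the linearization of rank-one completion at the all-ones tensor.

**Definition 2.1** (Gap and leverage)**.** The *gap* $\lambda=\lambda(\Omega)\in[0,1]$ is the largest number such that

$$\Big\|\sum_mx_m\Big\|^2\ge\lambda\sum_m\|x_m\|^2$$

whenever each $x_m\in\mathbb R^\Omega$ depends only on $e_m$ and has sum zero. The *slice leverage* $\delta=\delta(\Omega)$ is the smallest number such that, for every slice $s=(m,i)$,

$$\sum_{e\in\Omega_s}x_e^2\le\delta\|x\|^2$$

for every additive $x$ that either omits mode $m$ or sums to zero on $\Omega_s$.

Thus $\lambda>0$ means that an additive vector vanishes on $\Omega$ only if all $\alpha_m$ are constant. Small $\delta$ means that no slice carries much of the information about the other slices. Small leverage is compatible with any coarse geometry.

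**Lemma 2.2.** *Partition each mode into groups of at least $w$ indices. Let $\Omega_1$ be any union of products of groups that meets every slice. Then $\delta(\Omega_1)\le1/w$.*

*Let $\Omega$ keep each entry of $\Omega_1$ independently with probability $p\ge Cw^{1-k}\log n$. With probability at least $1-n^{-10}$, $\Omega$ meets every slice, has positive gap if $\Omega_1$ does, and satisfies*

$$\delta(\Omega)\le C\Big(\frac1w+\frac{\log n}{pw^{k-1}}\Big).$$

A third parameter enters only the running time. Call $\rho\ge1$ *admissible* if, for a known ordering of the indices in each mode and all $\alpha_1,\dots,\alpha_k$,

$$\sum_m\sum_{i<n_m}\big(\alpha_m(i+1)-\alpha_m(i)\big)^2\le\rho\sum_{e\in\Omega}\Big(\sum_m\alpha_m(e_m)\Big)^2.\tag{2}$$

Join two indices of mode $m$ if some mode-$m$ fiber is observed at both. The pattern is *fiber-connected* if all $k$ resulting graphs are connected. For $k=2$ this is equivalent to $\lambda>0$.

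**Lemma 2.3.** *If $\lambda>0$, then $\rho=4/\lambda$ is admissible. If $\Omega$ is fiber-connected, then $\rho=24k$ is admissible, with orderings computable in $O(|\Omega|\log|\Omega|)$ time. Every admissible $\rho$ satisfies $\lambda\ge1/(\rho n|\Omega|)$.*

### 2.3. The Manifold and Slice-Wise Metrics

Let $\mathbb T$ be the tangent space of $\mathbb M_{\boldsymbol r}$ at $\mathcal X$, and let $\mathscr A_{\mathcal X}:=\mathscr P_{\mathbb T}\mathscr P_\Omega\mathscr P_{\mathbb T}$ act on $\mathbb T$. At $\mathcal X_*$ this is the Riemannian Hessian of $f$, denoted $\mathscr A$. The *condition number* of a metric $\|\cdot\|_M$ is the ratio of the largest to the smallest value of $\|\mathscr P_\Omega\xi\|^2/\|\xi\|_M^2$ on $\mathbb T$.

Let $\mathbb T_0\subset\mathbb T$ consist of the variations of the core, and $\mathbb T_s$ of the variations of the single row $u_s$.

**Definition 2.4.** A metric is *slice-wise* if every $\xi\in\mathbb T$ can be written as $\xi_0+\sum_s\xi_s$, with $\xi_0\in\mathbb T_0$ and $\xi_s\in\mathbb T_s$, so that

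$$\|\xi_0\|_M^2+\sum_s\|\xi_s\|_M^2\le\|\xi\|_M^2.$$

**Lemma 2.5.** *The following metrics are slice-wise.*

1. *The restriction of $\langle\mathcal Y\times_{m=1}^k\boldsymbol G_m,\mathcal Z\rangle$, for any positive diagonal matrices $\boldsymbol G_m$. This includes RGD and PRGD.*
2. *The metric obtained by minimizing a positive definite form over all factor variations that represent $\xi$, if the form has one block for the core and one for each row. This includes scaled gradient descent and block Jacobi preconditioning.*

## 3. Gauge-Laplacian RGD

### 3.1. Tangent Space Parameterization

For each $m$, choose $\mathcal D_m\in\mathbb K$ so that the rows of $\mathscr M_m(\mathcal D_m)$ are an orthonormal basis of the row space of $\mathscr M_m(\mathcal D)$. Then $Z\mapsto\mathcal D_m\times_mZ$ is an isometry from $\mathbb R^{r_m\times r_m}$ onto a subspace $\mathbb V_m\subset\mathbb K$ that contains $\mathcal D$.

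Let $\mathbb A$ be the space of tuples $a=(\mathcal C,(a_s)_s)$ with $\mathcal C\in\mathbb K$ and $a_{(m,i)}\in\mathbb R^{r_m}$. Write $s\ni e$ for the $k$ slices $s=(m,e_m)$ through $e$. Let $\phi_e[a_s]$ be $\phi_e$ with $u_s$ replaced by $a_s$. For all indices $e$, define

$$(\mathscr Ja)_e=\frac{\langle\mathcal C,\phi_e\rangle}{\sqrt{|\Omega|}}+\sum_{s\ni e}\frac{\langle\mathcal D_m,\phi_e[a_s]\rangle}{\sqrt{d_s}}.$$

This is the usual parameterization of $\mathbb T$, rescaled and without a gauge condition. It is onto. Since $\dim\mathbb T=\prod_mr_m+\sum_m(n_mr_m-r_m^2)$, its kernel has dimension $g:=\sum_mr_m^2$. Let $J:\mathbb A\to\mathbb R^\Omega$ be $\mathscr J$ followed by restriction to $\Omega$.

### 3.2. Gauge Fields and the Metric

A *gauge field* is a tuple $z=(\mathcal C,(Z_s)_s)$ with $Z_{(m,i)}\in\mathbb R^{r_m\times r_m}$. On the space $\mathbb G$ of gauge fields, define $Q:\mathbb G\to\mathbb A$ and $B:\mathbb G\to\mathbb K^\Omega$ by

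$$Qz=\big(\mathcal C,(Z_s^\top u_s)_s\big),\qquad(Bz)_e=\frac{\mathcal C}{\sqrt{|\Omega|}}+\sum_{s\ni e}\frac{\mathcal D_m\times_mZ_s}{\sqrt{d_s}}.$$

The *gauge Laplacian* is $L:=B^\top B$. It depends on the pattern and the core, but not on the factor rows. With $(\Phi y)_e:=\langle y_e,\phi_e\rangle$, the definitions give

$$JQ=\Phi B.\tag{3}$$

We index the blocks of $J$, $Q$ and $B$ by $m=0,\dots,k$, where $0$ stands for the core. Each $B_m$ is an isometry. Hence $N:=L-I$ has zero diagonal blocks and $\|N\|\le k$.

**Lemma 3.1.** *If $\lambda>0$, then $\dim\ker L=g$, the map $\mathscr JQ$ vanishes on $\ker L$, and the smallest positive eigenvalue of $L$ is $\lambda$. If $\lambda=0$, then $\dim\ker L>g$.*

Our metric is defined through its inverse,

$$\boxed{\ \mathscr S_{\mathcal X}:=\mathscr J\big[I+Q(L^+-I)Q^\top\big]\mathscr J^\top.\ }\tag{4}$$

Other choices of $\boldsymbol U_m$ and $\mathcal D_m$ change the coordinates of $\mathbb K$, $\mathbb A$ and $\mathbb G$ orthogonally, so $\mathscr S_{\mathcal X}$ depends only on $\mathcal X$ and $\Omega$. Wherever it is positive definite on $\mathbb T$, the form $\langle\xi,\mathscr S_{\mathcal X}^{-1}\xi'\rangle$ is a Riemannian metric. The corresponding gradient of $f$ is $\mathscr S_{\mathcal X}\nabla f(\mathcal X)$.

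### 3.3. The Algorithm

Let $\mathscr H_{\boldsymbol r}$ be the truncated higher-order SVD.

---

**Algorithm 1** Gauge-Laplacian RGD

**Initialization:** $\mathcal X^0\in\mathbb M_{\boldsymbol r}$.

**for** $t=0,1,\dots$ **do**

&nbsp;&nbsp;&nbsp;&nbsp;$\mathcal G^t=\mathscr P_\Omega(\mathcal X^t-\mathcal X_*)$.

&nbsp;&nbsp;&nbsp;&nbsp;$\mathcal X^{t+1}=\mathscr H_{\boldsymbol r}(\mathcal X^t-\mathscr S_{\mathcal X^t}\mathcal G^t)$.

**end for**

---

There is no step size and no trimming. In factored form, an iteration takes one solve with $L$ and $r^{O(k)}|\Omega|$ further operations.

## 4. Recovery Guarantee

**Theorem 4.1.** *Let $\mathcal X_*\in\mathbb M_{\boldsymbol r}$ be $\mu$-incoherent and randomly labeled, and let $0<\varepsilon\le1/8$. Let $\Omega$ be any fixed pattern with*

$$\delta(\Omega)\le\frac{c\,\varepsilon^2}{(\mu^2r)^{2k+2}\log n}.\tag{5}$$

*On an event of probability at least $1-n^{-10}$, the Hessian $\mathscr A$ is nonsingular if and only if $\lambda>0$. In that case,*

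$$(1-\varepsilon)\mathscr A^{-1}\preceq\mathscr S_{\mathcal X_*}\preceq(1+\varepsilon)\mathscr A^{-1}\quad\text{on }\mathbb T.\tag{6}$$

The error in (6) is relative, so it controls directions of arbitrarily small curvature. For the rest of this section we assume (5), $\lambda>0$ and the event of Theorem 4.1.

**Theorem 4.2.** *Let $\vartheta=Cn^{k+1}/\lambda$. For every $\mathcal X^0\in\mathbb M_{\boldsymbol r}$ with $\|\mathcal X^0-\mathcal X_*\|\le c\varepsilon\vartheta^{-4}\sigma_{\min}(\mathcal X_*)$, Algorithm 1 satisfies*

$$\|\mathscr P_\Omega(\mathcal X^{t+1}-\mathcal X_*)\|\le2\varepsilon\|\mathscr P_\Omega(\mathcal X^t-\mathcal X_*)\|,\qquad\|\mathcal X^t-\mathcal X_*\|\le2\vartheta(2\varepsilon)^t\|\mathcal X^0-\mathcal X_*\|.$$

This neighborhood is much smaller than the one Zhang et al. (2025) obtain under uniform sampling. We do not give an initialization for general patterns.

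The next theorem allows the metrics to depend on the data in any way.

**Theorem 4.3.**

1. *Every slice-wise metric has condition number at least $1/(11\lambda)$ at $\mathcal X_*$. Some slice-wise metric has condition number at most $C/\lambda$.*
2. *There is a nonzero $\xi^0\in\mathbb T$ with the following property. Let $M_0,M_1,\dots\succeq\mathscr A$ be any slice-wise metrics, with step sizes absorbed. The linearized iteration $\xi^{t+1}=\xi^t-M_t^{-1}\mathscr A\xi^t$ satisfies $\|\mathscr P_\Omega\xi^t\|\ge c\|\mathscr P_\Omega\xi^0\|$ for all $t\le1/(44\lambda)$.*

**Theorem 4.4.** *Let $\rho$ be admissible. Randomized algorithms achieve the following with high probability.*

1. *An iteration of Algorithm 1 takes $r^{O(k)}(\sqrt\rho\,|\Omega|)^{1+o(1)}\log(1/\varepsilon)$ operations, at an accuracy for which Theorem 4.2 still holds.*
2. *Let $\mathcal X$ be any $\mu$-incoherent point at which $\mathscr A_{\mathcal X}$ is nonsingular and $\mathscr S_{\mathcal X}\succeq\frac12\mathscr A_{\mathcal X}^{-1}$. Let $\Omega'\supseteq\Omega$ be arbitrary, possibly depending on the tensor. The Gauss–Newton step at $\mathcal X$ for the pattern $\Omega'$ can be computed to relative error $\eta$ in the norm $\|\mathscr P_{\Omega'}\cdot\|$ in $\beta^{O(k)}(\sqrt\rho\,|\Omega'|)^{1+o(1)}\log(1/\eta)$ operations.*

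Under independent standard Gaussian noise, $\mathscr A$ is the Fisher information. The Cramér–Rao bound for an entry $e$, observed or not, is $\mathrm{CR}_e=\langle\mathscr P_{\mathbb T}\mathbf 1_e,\mathscr A^{-1}\mathscr P_{\mathbb T}\mathbf 1_e\rangle$, where $\mathbf 1_e$ is the coordinate tensor.

**Corollary 4.5.** *Let $k=2$, with factor rows $u_i$ and $v_j$. Let $R_{ij}$ be the effective resistance between row $i$ and column $j$ in the bipartite graph $\Omega$. For all $i,j$, the number*

$$\frac{\|v_j\|^2}{d_i}+\frac{\|u_i\|^2}{d_j}+\|u_i\|^2\|v_j\|^2\Big(R_{ij}-\frac1{d_i}-\frac1{d_j}\Big)$$

*lies between $(1-\varepsilon)\mathrm{CR}_{ij}$ and $(1+\varepsilon)\mathrm{CR}_{ij}$.*

Under uniform sampling, the first two terms give the variance formula of Chen et al. (2019). For a rank-one sign matrix, the whole expression equals $R_{ij}$. The proofs are in Appendices A–C.

## 5. Examples

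We report no numerical experiments. The following examples are consequences of the theorems.

**Uniform sampling.** Let all $n_m=n$, fix $\mu,r,\varepsilon$, and take $w=n$ in Lemma 2.2. For large $n$, condition (5) holds with $O(n\log^2n)$ observations.

**A polynomial separation.** Split each mode into $b=n/w\ge2$ consecutive groups, and let $\gamma(i)$ be the group of index $i$. Observe $e$ if the numbers $\gamma(e_m)$ differ pairwise by at most one. This pattern is fiber-connected, with $\delta\le1/w$ and $|\Omega|\le n(3w)^{k-1}$.

Let $x_1$ and $x_2$ be the centered versions of $\gamma(e_1)$ and $-\gamma(e_2)$. By symmetry, $|x_1+x_2|\le1$ entrywise. All degrees are comparable, so $\|x_1\|^2\ge cb^2|\Omega|$. Thus $\lambda\le Cw^2/n^2$.

For fixed $\mu,r$ and $w\asymp\log^2n$, every slice-wise metric has condition number at least $cn^2/\log^4n$. The metric (4) has condition number $1+o(1)$, and an iteration costs $n^{1+o(1)}$. A band could also be factored directly, but Theorem 4.4 does not require small separators.

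**The labeling assumption cannot be dropped.** Take the same band with $k=2$ and even $b\ge4$. Let $\mathcal X_*$ be block diagonal with two all-ones blocks of size $n/2$, so that $\mu=1$. Consider the matrix that equals one on the second half of the first row and zero elsewhere. It is tangent and vanishes on $\Omega$, so $\mathscr A$ is singular although $\lambda>0$.

## 6. Conclusion

On patterns of small slice leverage, the ill-conditioning left by the best slice-wise metric is measured by the rank-one gap $\lambda$. The gauge-Laplacian metric removes it, at almost-linear cost on fiber-connected patterns. Three questions remain open.

- *Initialization.* A retraction that follows finite changes of gauge may give a much larger basin.
- *Rank dependence.* We have not optimized the exponent $2k+2$ in (5).
- *General running time.* For $k\ge3$, we do not know whether the factor $\sqrt\rho$ can be removed.

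## References

- Bhojanapalli, S. and Jain, P. Universal matrix completion. *ICML*, 2014.
- Bishop, W. and Yu, B. Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*, 2014.
- Cai, J.-F., Miao, L., Wang, Y., and Xian, Y. Provable near-optimal low-multilinear-rank tensor recovery. arXiv, 2020.
- Chen, Y., Fan, J., Ma, C., and Yan, Y. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.
- Chen, Y., Xi, X., and Yu, C. L. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv, 2024.
- De Lathauwer, L., De Moor, B., and Vandewalle, J. A multilinear singular value decomposition. *SIMAX*, 2000.
- Doğan, M. L., Ergür, A., and Tsigaridas, E. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618, 2025.
- Hamaguchi, H. and Tanigawa, S. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504, 2024.
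- Harris, K. D. and Zhu, Y. Deterministic tensor completion with hypergraph expanders. *SIMODS*, 2021.
- Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., and Tian, K. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- Kasai, H. and Mishra, B. Low-rank tensor completion: a Riemannian manifold preconditioning approach. *ICML*, 2016.
- Király, F. and Theran, L. Error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. *NeurIPS*, 2013.
- Király, F., Theran, L., and Tomioka, R. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.
- Koutis, I., Miller, G., and Peng, R. Approaching optimality for solving SDD linear systems. *FOCS*, 2010.
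- Kressner, D., Steinlechner, M., and Vandereycken, B. Low-rank tensor completion by Riemannian optimization. *BIT*, 2014.
- Kyng, R. and Zhang, P. Hardness results for structured linear systems. *FOCS*, 2017.
- Luo, Y. and Zhang, A. R. Low-rank tensor estimation via Riemannian Gauss–Newton. *JMLR*, 2023.
- Mackey, L., Jordan, M., Chen, R., Farrell, B., and Tropp, J. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 2014.
- Sekanina, M. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 1960.
- Singer, A. and Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIMAX*, 2010.
- Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SICOMP*, 2011.
- Spielman, D. and Teng, S.-H. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIMAX*, 2014.
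- Stewart, G. W. and Sun, J. *Matrix Perturbation Theory*. Academic Press, 1990.
- Tong, T., Ma, C., Prater-Bennette, A., Tripp, E., and Chi, Y. Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. *JMLR*, 2022.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- van der Sluis, A. Condition numbers and equilibration of matrices. *Numer. Math.*, 1969.
- Vaněk, P., Mandel, J., and Brezina, M. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. *Computing*, 1996.
- Xu, J. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing*, 1996.
- Zhang, Y., Bian, F., Zhang, X., and Cai, J.-F. Preconditioned Riemannian gradient descent algorithm for low-multilinear-rank tensor completion. *ICML*, 2025.

# A. Appendix

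### Proof of Lemma 2.2

*Proof.* Slices in one group have the same pattern. If $x$ omits their mode, it has the same norm on each. If $x$ sums to zero on one of them, its restrictions to the others differ from that restriction by constants, so their norms are at least as large. Hence $\delta(\Omega_1)\le1/w$.

On a box with sides $w_m\ge w$, the additive vectors form a space of dimension at most $\sum_mw_m$. By symmetry, the projector onto this space has constant diagonal. Thus $x_e^2\le\tau\|x\|_{\Omega_1}^2$ for every additive $x$, where $\tau=kw^{1-k}$. Here a subscript restricts the norm to a set of entries.

The matrix Chernoff bounds (Tropp, 2012) now give two statements with the required probability. First,

$$\|x\|_\Omega^2\ge\tfrac p2\|x\|_{\Omega_1}^2$$

for all additive $x$. This proves the claims on coverage and the gap. Second, for each $s$ and each $x$ in either subspace of Definition 2.1 for $\Omega_1$,

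$$\|x\|_{\Omega_s}^2\le C(p/w+\tau\log n)\|x\|_{\Omega_1}^2.$$

These bounds handle vectors that omit a mode. Suppose instead that $x$ sums to zero on $\Omega_s$. Add a constant on slice $s$ to obtain $x'$ that sums to zero on $(\Omega_1)_s$. Then $\|x\|_{\Omega_s}\le\|x'\|_{\Omega_s}$ and $\|x'\|_{\Omega_1}\le\|x\|_{\Omega_1}$, so the same bounds apply. $\square$

### Proof of Lemma 2.3

*Proof.* Let $x$ be the additive vector in (2). Center each $\alpha_m$ so that $x_m:=(\alpha_m(e_m))_{e\in\Omega}$ has sum zero. This preserves the left side of (2) and does not increase the right side. Since $d_s\ge1$, the left side is at most $4\sum_m\|x_m\|^2\le4\|x\|^2/\lambda$. Also,

$$\|x_m\|^2\le|\Omega|\,n\sum_i\big(\alpha_m(i+1)-\alpha_m(i)\big)^2,$$

which gives the last claim.

Suppose $\Omega$ is fiber-connected, and fix $m$. Join consecutive observed indices within every mode-$m$ fiber. The resulting graph is connected. Each entry is used at most twice, so the squared differences of $\alpha_m$ along its edges sum to at most $4\|x\|^2$.

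Take a depth-first tour of a spanning tree. List vertices of even depth on entry and vertices of odd depth on exit, as in the classical ordering of Sekanina (1960). Consecutive listed vertices are at most three tour steps apart, and each tree edge is traversed twice. Mode $m$ therefore contributes at most $3\cdot2\cdot4\|x\|^2$ to (2). $\square$

### Proof of Lemma 2.5

*Proof.* In the first case, rescale by the matrices $\boldsymbol G_m^{1/2}$, as in Lemma 3.4 of Zhang et al. (2025). This carries $\mathbb T_0$ and $\mathbb T_s$ to the corresponding spaces at the rescaled tensor, and makes the metric canonical. Choose factor variations $\boldsymbol W_m$ with $\boldsymbol U_m^\top\boldsymbol W_m=0$. The $k+1$ components of $\xi$ are then orthogonal, and each factor component splits into slices with disjoint supports.

In the second case, decompose $\xi$ along the blocks of its minimizing representation. The squared norm of each piece is at most the value of the form on that block. $\square$

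### Proof of Lemma 3.1

*Proof.* Let $\mathbb G_c$ consist of the fields with arbitrary $\mathcal C$ and with $Z_s/\sqrt{d_s}$ constant within each mode. The map $B$ sends $\mathbb G_c$ onto the constant elements of $\mathbb K^\Omega$. For $z\in\mathbb G_c^\perp$, we have $\mathcal C=0$ and each $B_mz_m$ has sum zero. Hence both subspaces are invariant under $L$.

Applying Definition 2.1 to each coordinate of $\mathbb K$ gives $\|Bz\|^2\ge\lambda\|z\|^2$ on $\mathbb G_c^\perp$. Equality is attained by $B_mz_m=x_m\otimes\mathcal D$ for extremal vectors $x_m$. This choice is possible because $\mathcal D\in\mathbb V_m$.

On constant elements, $BB^\top\succeq B_0B_0^\top=I$. So the positive eigenvalues of $L$ on $\mathbb G_c$ are at least $1\ge\lambda$. The kernel in $\mathbb G_c$ has dimension $g$, because the $k$ constant matrices are free and determine $\mathcal C$. For a field in this kernel, the expression defining $(Bz)_e$ vanishes at every index $e$, observed or not. Hence $\mathscr JQz=0$. $\square$

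# B. Appendix

We begin with two tools.

**Lemma B.1** (Mackey et al., 2014, Corollary 10.3)**.** *Let $(A_{il})_{i,l=1}^{n'}$ be symmetric $d\times d$ matrices with $\sum_{i,l}A_{il}=0$ and $\|A_{il}\|\le R$. Put $\sigma^2=\frac1{n'}\|\sum_{i,l}A_{il}^2\|$. For a uniform permutation $\pi$,*

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big\}\le d\exp\Big(\frac{-t^2}{12\sigma^2+4\sqrt2Rt}\Big).$$

**Lemma B.2.** *Let $\mathcal X,\mathcal X'\in\mathbb M_{\boldsymbol r}$, let $\mathbb T$ be the tangent space at $\mathcal X$, and let $\xi\in\mathbb T$ with $\|\xi\|\le c\sigma_{\min}(\mathcal X)$. Then*

$$\|\mathcal X'-\mathscr P_{\mathbb T}\mathcal X'\|\le\frac{C\|\mathcal X'-\mathcal X\|^2}{\sigma_{\min}(\mathcal X')},\qquad\|\mathscr H_{\boldsymbol r}(\mathcal X+\xi)-\mathcal X-\xi\|\le\frac{C\|\xi\|^2}{\sigma_{\min}(\mathcal X)}.$$

*Proof.* The first bound is Lemma 5.2 of Cai et al. (2020). For the second, use orthonormal factors and represent $\xi$ by $(\mathcal C,\boldsymbol W_m)$ with $\boldsymbol U_m^\top\boldsymbol W_m=0$. Then $\|\mathcal C\|$ and $\|\mathcal D\times_m\boldsymbol W_m\|$ are at most $\|\xi\|$, and $\|\boldsymbol W_m\|\le\|\xi\|/\sigma_{\min}(\mathcal X)$. So $(\mathcal D+\mathcal C)\times_{m=1}^k(\boldsymbol U_m+\boldsymbol W_m)$ is within $C\|\xi\|^2/\sigma_{\min}(\mathcal X)$ of $\mathcal X+\xi$. The error of $\mathscr H_{\boldsymbol r}$ is at most $\sqrt k$ times the best approximation error (De Lathauwer et al., 2000). $\square$

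Let $P_s$ be the projection of $\mathbb K^\Omega$ onto the entries in $\Omega_s$. Define

$$(R_my)_e=y_e\times_m(u_su_s^\top),\quad s=(m,e_m),\qquad R_S=\prod_{m\in S}R_m.$$

These operators commute with each other and with every $P_s$. Moreover, $\|R_m\|\le\beta$ and $\Phi^\top\Phi=R_{[k]}$. Relabeling permutes the rows $u_s$ and leaves the core fixed. Thus the $R_m$ are independent, while $B$, $L$ and $N$ are deterministic.

Call a deterministic map $Y$ into $\mathbb K^\Omega$ *flat in mode $m$* if $\|Y\|\le C$ and $\|P_sY\|\le C\sqrt\delta$ for every slice $s$ of that mode. All domains below have dimension at most $Cn^{k+1}$. Put $\theta=\sqrt{\delta\log n}\le1$.

**Lemma B.3.** *Let $Y,Y'$ be flat in all modes of $S$. For any fixed $a>0$, with probability at least $1-n^{-a}$,*

$$\|Y^\top(R_S-I)Y'\|\le C_a\beta^{|S|}\theta.$$

*Proof.* Write $R_S-I=\sum_{m\in S}(R_m-I)R_{S\cap[m-1]}$. Fix one term and condition on the permutations in the other modes. Put $Y''=R_{S\cap[m-1]}Y'$. For slices $s$ of mode $m$,

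$$\|Y''\|\le C\beta^{|S|-1},\qquad\|P_sY''\|\le C\beta^{|S|-1}\sqrt\delta.$$

Let $\bar u_l$ be the rows of the unpermuted factor. Let $T_l$ be mode-$m$ multiplication by $\bar u_l\bar u_l^\top-I$. Then $\sum_lT_l=0$, $\|T_l\|\le\beta$, and

$$Y^\top(R_m-I)Y''=\sum_iA_{i\pi(i)},\qquad A_{il}:=Y^\top P_{(m,i)}T_lP_{(m,i)}Y''.$$

These matrices sum to zero and have norm at most $C\beta^{|S|}\delta$. For each $l$,

$$\sum_iA_{il}A_{il}^\top\preceq C\beta^{2|S|}\delta\,Y^\top Y,\qquad\sum_iA_{il}^\top A_{il}\preceq C\beta^2\delta\,Y''^\top Y''.$$

Apply Lemma B.1 to the symmetric dilations, with $\sigma^2\le C\beta^{2|S|}\delta$. The resulting bound is $C_a\beta^{|S|}(\theta+\theta^2)$. $\square$

Let $N_m$ be the $m$-th block row of $N$. Define

$$Y_m=B_mN_m\quad(1\le m\le k),\qquad Y_*=BL^{-1/2}N.$$

The next lemma is what makes the argument independent of $\lambda$.

**Lemma B.4.** *The map $B_j$ is flat in every mode $m\ne j$. The map $Y_m$ is flat in mode $m$. The map $Y_*$ is flat in all modes.*

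*Proof.* Fix a slice $s$ of mode $m$. For $j\ne m$, every coordinate of a vector in the range of $B_j$ is additive and omits mode $m$. So $\|P_sB_j\|\le\sqrt\delta$.

The projector $B_mB_m^\top$ projects each entry onto $\mathbb V_m$ and averages over mode-$m$ slices. It commutes with $P_s$. Since $Y_mz=B_mB_m^\top\sum_{j\ne m}B_jz_j$, we get $\|P_sY_m\|\le k\sqrt\delta$.

We have $\|Y_*\|\le k$ because $\|BL^{-1/2}\|\le1$. Let $y=Y_*z$ with $\|z\|=1$, and let $y'$ be its entrywise projection onto $\mathbb V_m$. Decompose

$$y=(y-y')+(y'-B_mB_m^\top y)+B_mB_m^\top y.$$

The three terms are orthogonal. The coordinates of the first are additive and omit mode $m$, because the mode-$m$ contribution to $y$ lies in $\mathbb V_m$. The coordinates of the second are additive and sum to zero on $\Omega_s$. Each of these two terms therefore has norm at most $k\sqrt\delta$ on $\Omega_s$.

Finally, $B^\top y=NL^{1/2}z$, so the third term equals $Y_mL^{1/2}z$. Its norm on $\Omega_s$ is at most $k\sqrt{(k+1)\delta}$. $\square$

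Let $\Pi$ be the projector onto $\ker L$. Define $K:\mathbb A\times\mathbb G\to\mathbb A$ and a symmetric operator $\Gamma$ by

$$K=\begin{bmatrix}I&QNL^{-1/2}\end{bmatrix},\qquad\Gamma=\begin{bmatrix}I+QNQ^\top&QNL^{1/2}\\L^{1/2}NQ^\top&N^2(I-\Pi)\end{bmatrix}.$$

Put $E_0=N(Q^\top Q-I)N$ and $E=(JK)^\top JK-\Gamma$.

**Lemma B.5.** *With probability at least $1-n^{-10}$, $\|E_0\|\le C\beta\theta$ and $\|E\|\le C\beta^k\theta$.*

*Proof.* For $m\ge1$, $Q_m^\top Q_m$ multiplies $Z_s$ on the left by $u_su_s^\top$, so it equals $B_m^\top R_mB_m$. Hence

$$E_0=\sum_{m=1}^kY_m^\top(R_m-I)Y_m.$$

Lemmas B.3 and B.4 give the first bound.

By (3), $JK=[\,J\ \ \Phi Y_*\,]$. Using $Q_m^\top a=(u_sa_s^\top)_s$ and expanding entrywise gives

$$\begin{aligned}
J_m^\top J_j&=Q_mB_m^\top R_{[k]\setminus\{m,j\}}B_jQ_j^\top&&(0\le m,j\le k,\ m\ne j),\\
J_m^\top\Phi Y_*&=Q_mB_m^\top R_{[k]\setminus\{m\}}Y_*&&(0\le m\le k),\\
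J_m^\top J_m&=O_m^\top B_m^\top R_{[k]\setminus\{m\}}B_mO_m&&(0\le m\le k),\\
(\Phi Y_*)^\top\Phi Y_*&=Y_*^\top R_{[k]}Y_*.
\end{aligned}$$

Here $O_0=I$. For $m\ge1$, $O_m$ is the isometry $a\mapsto(va_s^\top)_s$ for a fixed unit vector $v$. For example, when $k=3$ and the rows at $e$ are $u_1,u_2,u_3$, the first line is the identity

$$\big\langle\mathcal D_1\times_1u_1a^\top,\ \mathcal D_2\times_2u_2a'^\top\times_3u_3u_3^\top\big\rangle=\langle\mathcal D_1,a\otimes u_2\otimes u_3\rangle\,\langle\mathcal D_2,u_1\otimes a'\otimes u_3\rangle.$$

In each line, the maps on both sides of $R_S$ are flat in all modes of $S$. We also have $Q_0=I$ and $\|Q_m\|\le\sqrt\beta$, and each factor $Q_m$ with $m\ge1$ comes with one fewer mode in $S$. By Lemma B.3, replacing each $R_S$ by $I$ causes an error of at most $C\beta^k\theta$.

The resulting operator is $\Gamma$, because $B^\top Y_*=NL^{1/2}$ and $Y_*^\top Y_*=N^2(I-\Pi)$. A union bound over $O(k^2)$ applications completes the proof. $\square$

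The event of Lemma B.5 is the event of Theorem 4.1. By (5), on this event $\|E_0\|\le\varepsilon$ and $\|E\|\le\varepsilon$.

### Proof of Theorem 4.1

*Proof.* On $\ker L$ we have $N=-I$, so $\|E_0\|<1$ makes $Q$ injective there. By (3), $Q\ker L\subset\ker J$. If $\lambda=0$, Lemma 3.1 gives $\dim\ker J>g=\dim\ker\mathscr J$, and $\mathscr A$ is singular.

Now let $\lambda>0$, so that $\mathscr JQ\Pi=0$. Put $\Sigma=\operatorname{diag}(I-QNQ^\top,I)$. Checking each eigenspace of $L$ gives $-N+NL^+N=L^+-I+2\Pi$. Therefore

$$\mathscr S_{\mathcal X_*}=\mathscr JK\Sigma K^\top\mathscr J^\top.\tag{7}$$

The first block of $K\Sigma\Gamma$ is

$$(I-QNQ^\top)(I+QNQ^\top)+QN^2(I-\Pi)Q^\top=I-QE_0Q^\top-Q\Pi Q^\top.$$

Since $(I-N)L+N^2=I$, the second block is

$$(I-QNQ^\top)QNL^{1/2}+QN^3L^{-1/2}=QNL^{-1/2}-QE_0L^{1/2}.$$

The first block of $K$ is the identity, so

$$\mathscr JK\Sigma\Gamma=\mathscr JK(I-E_1),\qquad E_1:=\begin{bmatrix}QE_0Q^\top&QE_0L^{1/2}\\0&0\end{bmatrix}.$$

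Combining this with (7),

$$\mathscr S_{\mathcal X_*}\mathscr A\,(\mathscr JK)=\mathscr JK\Sigma(\Gamma+E)=(\mathscr JK)(I-E_1+\Sigma E).\tag{8}$$

We have $\|\Sigma\|\le1+k\beta$. Lemma B.5 and (5) give

$$\|E_1\|+\|\Sigma E\|\le C\beta^{k+1}\theta\le\varepsilon.$$

The map $\mathscr JK$ is onto $\mathbb T$. By (8), a left eigenvector of $\mathscr S_{\mathcal X_*}\mathscr A$ pulls back to a nonzero left eigenvector of $I-E_1+\Sigma E$ with the same eigenvalue. So all eigenvalues of $\mathscr S_{\mathcal X_*}\mathscr A$ are within $\varepsilon$ of $1$.

In particular, $\mathscr A$ is nonsingular and hence positive definite. The symmetric operator $\mathscr A^{1/2}\mathscr S_{\mathcal X_*}\mathscr A^{1/2}$ has the same eigenvalues, which is (6). $\square$

### Proof of Theorem 4.2

*Proof.* Let $\mathcal X\in\mathbb M_{\boldsymbol r}$, $\mathcal E=\mathcal X-\mathcal X_*$ and $\zeta=\|\mathcal E\|/\sigma_{\min}(\mathcal X_*)\le c$. Apply Wedin's theorem (Stewart & Sun, 1990) to the row and column spaces of the unfoldings. We can then choose bases at the two points so that each $n_m^{-1/2}\boldsymbol U_m$ and each $\mathscr M_m(\mathcal D_m)$ changes by at most $C\zeta$.

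The maps $B$, $Q$ and $\mathscr J$ have norms at most $C$, $\sqrt n$ and $Cn^{k/2}$. They change by at most $C\zeta$ times these bounds. By Lemma 3.1, $\|L^+\|=1/\lambda$ at both points. We also have the standard inequality

$$\|L_1^+-L_2^+\|\le3\max_i\|L_i^+\|^2\,\|L_1-L_2\|$$

(Stewart & Sun, 1990). Thus

$$\|\mathscr S_{\mathcal X}\|\le\vartheta,\qquad\|\mathscr S_{\mathcal X}-\mathscr S_{\mathcal X_*}\|\le\vartheta^2\zeta.$$

Let $\xi$ be the projection of $\mathcal E$ onto the tangent space at $\mathcal X_*$. Lemma B.2 gives $\|\mathcal E-\xi\|\le C\zeta\|\mathcal E\|$. By (6), $\|\mathscr A^{-1}\|\le2\vartheta$, so $\|\xi\|\le\vartheta\|\mathscr P_\Omega\xi\|$. Consequently,

$$\|\mathcal E\|\le2\vartheta\|\mathscr P_\Omega\mathcal E\|\qquad\text{if }\zeta\le c/\vartheta.\tag{9}$$

By these bounds and Lemma B.2, the error after one step is

$$\mathcal E^+=(I-\mathscr S_{\mathcal X_*}\mathscr A)\xi+\mathcal R,\qquad\|\mathcal R\|\le C\vartheta^2\zeta\|\mathcal E\|.$$

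If $\zeta\le c\varepsilon\vartheta^{-3}$, then (6) and (9) give

$$\|\mathscr P_\Omega\mathcal E^+\|\le(\varepsilon+C\vartheta^3\zeta)\|\mathscr P_\Omega\mathcal E\|\le\tfrac32\varepsilon\|\mathscr P_\Omega\mathcal E\|.$$

Also $\|\mathcal E^+\|\le C\vartheta\|\mathcal E\|$. So the new iterate has rank exactly $\boldsymbol r$, and (9) applies to it. By induction,

$$\|\mathcal X^t-\mathcal X_*\|\le2\vartheta(2\varepsilon)^t\|\mathcal X^0-\mathcal X_*\|,$$

which keeps $\zeta\le c\varepsilon\vartheta^{-3}$ at every step.

If $L^+$ is applied with relative error $c\varepsilon\vartheta^{-2}$, the step stays tangent and changes by at most $\frac12\varepsilon\|\mathscr P_\Omega\mathcal E\|$. The conclusion is unchanged. $\square$

### Proof of Theorem 4.3

*Proof.* Put $|\xi|=\min\{\|a\|:\mathscr Ja=\xi\}$. This metric is slice-wise by Lemma 2.5, and its inverse is $\mathscr J\mathscr J^\top$.

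By Lemma B.5, $\|J_m^\top J_m-I\|\le\varepsilon$, so $\|J\|\le C$. The same lemma gives $I-QNQ^\top\preceq(2+\varepsilon)I$ and $\|QN\|^2\le k^2+\varepsilon$. Hence $K\Sigma K^\top\preceq(C/\lambda)I$. By (6) and (7),

$$c\lambda|\xi|^2\le\|\mathscr P_\Omega\xi\|^2\le C|\xi|^2.\tag{10}$$

This proves the upper bound. Both lower bounds are trivial if $\lambda>1/2$, so assume $\lambda\le1/2$.

Let $\mathbb E$ be the sum of $\ker L$ and a line of eigenvectors with eigenvalue $\lambda$. For $z\in\mathbb E$, put $a=QNz$. Then $Ja=\Phi Y_*L^{1/2}z$, and Lemma B.5 gives

$$\|a\|^2\ge(\tfrac14-\varepsilon)\|z\|^2,\qquad\|Ja\|^2\le(1+\varepsilon)\lambda\|z\|^2\le9\lambda\|a\|^2.$$

These vectors $a$ form a space of dimension $g+1$, so a nonzero one is orthogonal to $\ker\mathscr J$. Its image $\xi^0=\mathscr Ja$ satisfies

$$\|\mathscr P_\Omega\xi^0\|^2\le9\lambda|\xi^0|^2.\tag{11}$$

Let $M\succeq\mathscr A$ be slice-wise, and decompose any $\xi$ as in Definition 2.4. Each piece is the image of one block of some $a'$ with $\mathscr Ja'=\xi$. Therefore

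$$\|\xi\|_M^2\ge\|\mathscr P_\Omega\xi_0\|^2+\sum_s\|\mathscr P_\Omega\xi_s\|^2\ge(1-\varepsilon)\|a'\|^2\ge\tfrac78|\xi|^2.\tag{12}$$

Scale a given slice-wise metric so that the largest value of $\|\mathscr P_\Omega\xi\|^2/\|\xi\|_M^2$ is one. By (11) and (12), the smallest value is at most $11\lambda$. This proves part 1.

For part 2, expand the square and use $M_t\succeq\mathscr A$ to get

$$\|\xi^{t+1}-\xi^t\|_{M_t}^2\le\|\mathscr P_\Omega\xi^t\|^2-\|\mathscr P_\Omega\xi^{t+1}\|^2.$$

Sum over the steps and use (11), (12) and Cauchy–Schwarz. This gives $|\xi^t-\xi^0|^2\le11\lambda t|\xi^0|^2$. For $t\le1/(44\lambda)$ we obtain $|\xi^t|\ge|\xi^0|/2$. Now (10) and (11) give the claim. $\square$

### Proof of Corollary 4.5

*Proof.* Take $\mathcal D_1=\mathcal D_2=I$ and transpose the matrices $Z_s$ of the second mode. Then $L=L_0\otimes I$, where $L_0$ is the gauge Laplacian for rank one. Also,

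$$Q^\top\mathscr J^\top\mathbf 1_{ij}=h\otimes u_iv_j^\top,$$

where $h$ has the three nonzero entries $|\Omega|^{-1/2}$, $d_i^{-1/2}$ and $d_j^{-1/2}$. The variational formula for effective resistance gives

$$h^\top L_0^+h=\max_\alpha\frac{(\alpha_1(i)+\alpha_2(j))^2}{\sum_{e\in\Omega}(\alpha_1(e_1)+\alpha_2(e_2))^2}=R_{ij}.$$

Moreover,

$$\|\mathscr J^\top\mathbf 1_{ij}\|^2=\frac{\|u_i\|^2\|v_j\|^2}{|\Omega|}+\frac{\|v_j\|^2}{d_i}+\frac{\|u_i\|^2}{d_j}.$$

By (4), the stated number equals $\langle\mathbf 1_{ij},\mathscr S_{\mathcal X_*}\mathbf 1_{ij}\rangle$. Apply (6). $\square$

# C. Appendix

We say that $F'$ is *within a factor $a$* of $F$ if $F/a\preceq F'\preceq aF$.

**Proposition C.1.** *Let $P$ be the Laplacian of $q$ disjoint unweighted paths with $\nu$ vertices in total. Single vertices count as paths. Let $G=\sum_{j=1}^{m'}c_jc_j^\top$, where each $c_j$ has at most $q$ nonzero entries, and suppose $P+G\succ0$. Put*

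$$\Xi=m'+\nu+\sqrt{\nu\operatorname{tr}G}.$$

*With probability at least $1-\Xi^{-10}$, one can build a symmetric operator within a constant factor of $(P+G)^{-1}$. Building it and applying it each take $q^{O(1)}\Xi^{1+o(1)}$ operations.*

*Proof.* We use three standard facts.

1. *Chebyshev iteration* (Spielman & Teng, 2014). Suppose $Z$ is symmetric and $aF^{-1}\preceq Z\preceq a\kappa F^{-1}$, with $a,\kappa$ known. Then $O(\sqrt\kappa\log(1/\eta))$ products with $F$ and $Z$ apply a symmetric operator between $(1-\eta)F^{-1}$ and $(1+\eta)F^{-1}$.
2. *Sampling* (Tropp, 2012). Let $F=F'+\sum_jc_jc_j^\top\succ0$ with $F'\succeq0$, and let $\tau_j\ge c_j^\top F^{-1}c_j$. Keep term $j$ with probability $p_j=\min(1,C\tau_j\log\Xi)$ and weight $1/p_j$. With high probability, the result is within a factor $2$ of $F$ and has $O((1+\sum_j\tau_j)\log\Xi)$ sampled terms.
3. *Sketching* (Spielman & Srivastava, 2011). Let $F=V^\top V$, and let $Z$ be within a constant factor of $F^{-1}$. Then $\|VZc_j\|^2$ is within a constant factor of $c_j^\top F^{-1}c_j$. A Gaussian sketch estimates all these numbers within constant factors, with high probability, using $O(\log\Xi)$ products with $V^\top$ and $Z$.

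**Coarsening.** Put $b=2^{\lceil\sqrt{\log\Xi}\rceil}$. Let $h\ge0$ be the least integer with $b^{2h}\ge q\nu\operatorname{tr}G$, so that $h=O(\sqrt{\log\Xi})$. Put $t_\ell=b^{h-\ell}$ for $0\le\ell\le h$.

List the paths one after another. Assign to the vertices consecutive half-open intervals, of length $1/\nu+G_{vv}/\operatorname{tr}G$ for vertex $v$. These intervals partition $[0,2)$. Let $S_\ell$ consist of the path endpoints and the vertices whose intervals contain a multiple of $1/t_\ell$. Then $S_{\ell+1}\subset S_\ell$ and $|S_\ell|\le2q+2t_\ell$. Each run of vertices outside $S_\ell$ has at most $\nu/t_\ell$ vertices, and its entries $G_{vv}$ sum to at most $\operatorname{tr}G/t_\ell$.

Let $v^-$ be the last vertex of $S_\ell$ at or before $v$. Define $c_j^\ell$ by $\langle c_j^\ell,x\rangle=\sum_vc_j(v)x_{v^-}$, and put $G^\ell=\sum_jc_j^\ell(c_j^\ell)^\top$. Apply Cauchy–Schwarz within each $c_j$ and then within each run:

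$$\sum_j\langle c_j-c_j^\ell,x\rangle^2\le q\sum_vG_{vv}(x_v-x_{v^-})^2\le\frac{q\nu\operatorname{tr}G}{t_\ell^2}\,x^\top Px\le b^{2\ell}x^\top Px.$$

Hence $b^{2\ell}P+G^\ell$ is within a factor $3$ of $b^{2\ell}P+G$.

**Sparsification.** For $\ell=h,\dots,0$, we build $F_\ell=b^{2\ell}P+\widetilde G^\ell$ within a factor $2$ of $b^{2\ell}P+G^\ell$, together with an approximate inverse. At level $h$, we form $G^h$ exactly on its $O(q)$ vertices and factor it directly.

Suppose level $\ell+1$ is built. Then

$$(b^{2\ell}P+G^\ell)^{-1}\preceq Cb^2F_{\ell+1}^{-1}\preceq C'b^2(b^{2\ell}P+G^\ell)^{-1}.$$

The numbers $(c_j^\ell)^\top(b^{2\ell}P+G^\ell)^{-1}c_j^\ell$ sum to at most $\operatorname{rank}G^\ell\le|S_\ell|$. Fact 3, applied to $F_{\ell+1}$, gives overestimates of them with sum $O(b^2|S_\ell|)$. Fact 2 then gives $\widetilde G^\ell$ with $O(b^2|S_\ell|\log\Xi)$ terms, all supported on $S_\ell$.

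**Recursion.** The vertices outside $S_\ell$ occur in $F_\ell$ only through the paths, so they can be eliminated in linear time. The Schur complement $\widehat F_\ell$ on $S_\ell$ is a weighted path Laplacian plus $\widetilde G^\ell$.

We have $F_\ell/36\preceq F_{\ell+1}\preceq36b^2F_\ell$, and Schur complements preserve these inequalities. The Schur complement of $F_{\ell+1}$ on $S_\ell$ reduces to $\widehat F_{\ell+1}$ in $O(|S_\ell|)$ operations. By Fact 1, $O(b)$ applications of an operator within a factor $2$ of $\widehat F_{\ell+1}^{-1}$ give one within a factor $2$ of $\widehat F_\ell^{-1}$. Its cost $T_\ell$ satisfies

$$T_h=q^{O(1)},\qquad T_\ell\le Cb\big(T_{\ell+1}+q^{O(1)}b^2t_\ell\log\Xi\big).$$

Since $t_\ell=bt_{\ell+1}$,

$$T_\ell\le q^{O(1)}C^hb^3t_\ell\log\Xi\le q^{O(1)}\Xi^{1+o(1)}.$$

Building a level takes $O(\log\Xi)$ such applications and $q^{O(1)}\Xi^{1+o(1)}$ other operations. Finally, $F_0$ is within a factor $6$ of $P+G$. A union bound over the levels completes the proof. $\square$

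### Proof of Theorem 4.4

*Proof.* **Part 1.** Use the variables $\widetilde Z_s=Z_s/\sqrt{d_s}$ and $\mathcal C/\sqrt{|\Omega|}$. Each matrix position in mode $m$ gives a path through the slices, in the ordering of (2). Each entry of $\mathcal C$ gives a one-vertex path. There are $q\le r^k+kr^2$ paths, with at most $qn$ vertices.

Apply (2) to each coordinate of $\mathbb K$. Since $Z\mapsto\mathcal D_m\times_mZ$ is an isometry, the path energy of $z$ is at most $\rho\|Bz\|^2$.

Let $L'$ be the form $\|Bz\|^2+\sum_m\|\widetilde Z_{(m,1)}\|_F^2$. Each coset of $\ker L$ contains exactly one field on which the added term vanishes. So $L'\succ0$, and $y^\top L'^{-1}y=y^\top L^+y$ for all $y\perp\ker L$. The range of $Q^\top\mathscr J^\top$ is orthogonal to $\ker L$, so $L'^{-1}$ may replace $L^+$ in (4).

In the new variables, $G=\rho L'$ is a sum of $O(q|\Omega|)$ squares of $q$-sparse linear forms, and $\operatorname{tr}G=O(\rho q|\Omega|)$. Also $G\preceq P+G\preceq2G$. Since $n\le|\Omega|$, Proposition C.1 and Chebyshev iteration apply $L'^{-1}$ to relative error $\eta$ in

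$$r^{O(k)}(\sqrt\rho\,|\Omega|)^{1+o(1)}\log(1/\eta)$$

operations. Take $\eta=c\varepsilon\vartheta^{-2}$. By Lemma 2.3, $\log\vartheta=O(\log(\rho|\Omega|))$.

**Part 2.** Let $W=\mathscr J[\,I\ \ Q\,]$, which maps $\mathbb A\times\mathbb G$ onto $\mathbb T$. Consider the positive definite form

$$F(a,z)=\|a\|^2+z^\top L'z+\|\mathscr P_{\Omega'}W(a,z)\|^2.$$

Minimizing it subject to $W(a,z)=\xi$ gives

$$\big\langle\xi,(WF^{-1}W^\top)^{-1}\xi\big\rangle=\big\langle\xi,\big(\mathscr J(I+QL^+Q^\top)\mathscr J^\top\big)^{-1}\xi\big\rangle+\|\mathscr P_{\Omega'}\xi\|^2.$$

We have $\mathscr J(I+QL^+Q^\top)\mathscr J^\top\succeq\mathscr S_{\mathcal X}\succeq\frac12\mathscr A_{\mathcal X}^{-1}$. So the first term on the right is at most $2\|\mathscr P_\Omega\xi\|^2\le2\|\mathscr P_{\Omega'}\xi\|^2$. Thus $WF^{-1}W^\top$ is within a factor $3$ of the inverse Gauss–Newton operator for $\Omega'$.

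Rescale the variables of $a$ as in part 1 and arrange them on paths too. Since $d_s\ge1$, their path energy is at most $4\|a\|^2$. Hence $P\preceq4\rho F$. The form $F$ is a sum of $r^{O(k)}|\Omega'|$ squares, each involving at most one vertex per path, and its trace is $\beta^{O(k)}|\Omega'|$. Apply Proposition C.1 with $G=4\rho F$. This gives a constant-factor preconditioner for the Gauss–Newton system, and Chebyshev iteration reduces the error to $\eta$. $\square$
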